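\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\occ}{occ}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Lipschitz Generation of Distributions without Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can an $L$-Lipschitz generator with Gaussian input reproduce a distribution that has no bottlenecks? Up to logarithms, to total variation error $L^{-2}$, and in general no better. For arbitrary bounded targets the optimal error is of order $L^{-1}$, while for strongly log-concave targets it vanishes once $L$ is large. We determine what happens under the functional inequalities that lie between these cases. Every distribution on $\R^d$ with Poincar\'e constant one can be generated with error $O((d\log L)^7/L^2)$, with no assumption of convexity or smoothness. Conversely, for every $d\ge3$ there are smooth positive densities satisfying the much stronger Gaussian isoperimetric inequality on which the error is $\Omega(1/(L^2\log^3L))$, in every latent dimension. The obstruction comes from loops in the data. As an application, we find a compact planar set of positive area whose uniform distribution satisfies Gaussian isoperimetry but is not a Lipschitz image of any Gaussian measure.
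\end{abstract}

\section{Introduction}

Adversarial networks, variational autoencoders, normalizing flows and diffusion samplers all produce data by applying a map to Gaussian noise. The Lipschitz constant of this map measures the stability of the model, and it is often constrained in training, for instance by spectral normalization \cite{miyato}. This paper concerns the accuracy that such a constraint permits.

A Lipschitz image of a Gaussian measure inherits the Gaussian isoperimetric inequality, and with it the log-Sobolev and Poincar\'e inequalities. Stable generators therefore cannot fit well separated modes \cite{salmona,tanielian} or heavy tails \cite{tam}. The converse problem is the following. Suppose that the target does satisfy one of these inequalities, as is commonly assumed in sampling theory. Does it have a stable generator, if we may use as much noise as we like? If not, how fast does the error decay as the Lipschitz constant grows? To our knowledge, no rate has been available under a functional inequality alone.

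We show that the error decays like $L^{-2}$. The exponent counts a codimension. A generator for a disconnected target must leave the data along walls in latent space, which have mass about $1/L$. When the target has no bottlenecks, the walls can be mapped to paths inside the data. What remains are the junctions where three walls meet. These have mass about $1/L^2$, and they must be mapped across the loops formed by the paths.

\subsection{Model Description}

Let $\gamma_k$ be the standard Gaussian measure on $\R^k$. For a fixed output dimension $d$, let $\cG_L$ be the closure, under weak convergence, of
\[
\{g_\#\gamma_k:\ k\ge1,\ g\colon\R^k\to\R^d\text{ is $L$-Lipschitz}\}.
\]
The \emph{generation error} of a probability measure $\mu$ on $\R^d$ is
\[
e_L(\mu)=\inf_{\nu\in\cG_L}\TV(\nu,\mu).
\]
Taking the closure strengthens our lower bounds. For targets with a density it does not weaken the upper bounds, which are then achieved by finite ReLU networks (Lemma \ref{lem:limits}).

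We consider three conditions on $\mu$, each with a constant $K$:
\begin{align}
\Var_\mu f&\le K^2\textstyle\int|\nabla f|^2\,d\mu, \tag{P}\\
\Ent_\mu f^2&\le 2K^2\textstyle\int|\nabla f|^2\,d\mu, \tag{LS}\\
\mu^+(A)&\ge I(\mu(A))/K. \tag{Iso}
\end{align}
Here $f$ is any bounded smooth Lipschitz function, $A$ is any Borel set, $\mu^+$ is boundary measure and $I$ is the Gaussian isoperimetric profile. For smooth positive densities, (Iso) implies (LS), which implies (P) \cite{bgl}. Dilating $\mu$ rescales $K$ and $L$ together, so we normalize $K=1$.

\subsection{Comparison to Prior Work}

\subsubsection{Limits of Push-Forward Models}

Tanielian et al.\ \cite{tanielian} bound the precision of generators on disconnected supports. Salmona et al.\ \cite{salmona}, whose setting is closest to ours, derive lower bounds in total variation from (Iso). Issenhuth et al.\ \cite{issenhuth} analyze targets with many modes through simplicial partitions of the latent space, and we use the same partitions. Tam and Dunson \cite{tam} treat heavy tails. Each of these lower bounds needs a bottleneck or a heavy tail in the target, and ours needs neither. Milman's spectral comparison \cite{milman} gives a further obstruction for a fixed latent dimension, but it reduces to (P) when that dimension is unrestricted.

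\subsubsection{Lipschitz Transport}

Exact Lipschitz generators exist for strongly log-concave targets \cite{caffarelli,kimmilman}, for bounded log-concave targets and certain Gaussian mixtures \cite{ms}, and for log-Lipschitz perturbations of the Gaussian \cite{fms}. These theorems use pointwise information on the log-density, and they yield functional inequalities as consequences. We start from the functional inequality, which allows rough densities and singular measures.

\subsubsection{Universal Approximation of Distributions}

Iske and Sch\"onlieb \cite{iske} prove that bi-Lipschitz flows approximate any density in $L^1$, with constants that depend on the approximant. The works \cite{dahal,wang} bound the size of networks that approximate distributions on manifolds in Wasserstein distance. We instead fix the Lipschitz constant and leave the size free.

\subsection{Our Contribution}

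We prove that (P) implies $e_L\le C(d\log L)^7/L^2$ (Theorem \ref{thm:upper}). We then prove a topological lower bound that does not depend on the latent dimension (Theorem \ref{thm:loops}). It shows that the exponent $2$ cannot be improved even under (Iso), in any dimension $d\ge3$ (Theorem \ref{thm:lower}). Under (P) or (LS) the exponent is $2$ in every dimension. The same topological bound shows that (Iso) does not imply exact generation, already in the plane (Corollary \ref{cor:carpet}).

\section{Theoretical development}

Notation and the standard facts that we use are collected in Appendix \ref{app:terms}. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\subsection{Generation without assumptions}

We first record two properties of the generation error.

\begin{lemma}[Weak Limits and Networks]\label{lem:limits}
\leavevmode
\begin{enumerate}
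\item[(a)] If $\mu_n\to\mu$ weakly, then $e_L(\mu)\le\liminf_n e_L(\mu_n)$.
\item[(b)] If $\mu$ has a density and $\epsilon>e_L(\mu)$, then there is a $2L$-Lipschitz ReLU network $g$, on some $\R^k$, with $\TV(g_\#\gamma_k,\mu)<\epsilon$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:limits}. By Kirszbraun's theorem, a generator only has to be defined, and Lipschitz, on a set of large measure. The next lemma produces such maps by chaining, in the manner of Dudley \cite{dudley}. We will apply it both to random points and to random paths.

\begin{lemma}[Gaussian Coding]\label{lem:coding}
Let $X$ be a compact metric space of diameter at most $\Delta$, and let $A\ge1$. Suppose that for every $j\ge1$, $X$ can be partitioned into at most $\exp(A2^j)$ Borel sets of diameter at most $\Delta2^{-j}$. Let $\pi$ be a probability measure on $X$ and let $L,\tau>0$. Then there are $k$, a Borel map $B\colon\R^k\to X$ and a Borel set $\Omega\subset\R^k$ such that $B|_\Omega$ is $L$-Lipschitz,
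\[
\gamma_k(\Omega^c)\le C\Delta\sqrt A/L,
\]
and $B_\#\gamma_k$ can be coupled with $\pi$ at distance at most $\tau$.

The hypothesis holds with $A=Cd$ for a closed ball of radius $\Delta/2$ in $\R^d$, and for the $(\Delta/2)$-Lipschitz paths in $\R^d$ with given endpoints.
\end{lemma}

The proof is in Appendix \ref{app:coding}. Letting $\tau\to0$ gives $e_L(\mu)\le C\sqrt d/L$ for every $\mu$ on the unit ball. By Gaussian isoperimetry, the order $1/L$ is optimal for two equal point masses.

\subsection{Routing the walls through the data}

For a measure $\pi$ on paths $\omega\colon[0,1]\to\R^d$, let $\occ\pi$ be its occupation measure. When $\pi$ is a probability, this is the law of $\omega(t)$ at an independent uniform time. The following lemma describes a family of targets with error of second order.

\begin{lemma}[Generation of Path Systems]\label{lem:system}
Let $M\ge3$, $L\ge2$ and $1\le T\le L$. There is a number $\theta\in[0,1]$, depending only on $M$ and $T/L$, with $\theta\le CT\sqrt{\log M}/L$ and the following property. Let $x_1,\dots,x_M\in\R^d$. Let $\beta_i$ be a probability measure on $\overline B(x_i,1/L)$ and, for $i<j$, let $\Gamma_{ij}$ be a probability measure on $T$-Lipschitz paths from $x_i$ to $x_j$. Then
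\[
\mu'=\frac{1-\theta}{M}\sum_i\beta_i+\theta\binom M2^{-1}\sum_{i<j}\occ\Gamma_{ij}
\qquad\text{satisfies}\qquad
e_{7L}(\mu')\le \frac{CT^2(d+\log M)}{L^2}.
\]
\end{lemma}

The proof is in Appendix \ref{app:system}. To write a given target in this form, we must join all pairs of its small regions by short paths without overloading any part of it. The Poincar\'e inequality supplies these paths.

\begin{lemma}[A Mixing Walk along Paths]\label{lem:route}
Let $\mu$ satisfy (P) with $K=\sqrt2$, and let $A_1,\dots,A_N$, $N\ge2$, be a Borel partition of $\R^d$ into sets of mass $1/N$. There is a probability measure $\pi$ on $5$-Lipschitz paths, invariant under time reversal, such that
\begin{enumerate}
\item[(a)] $\omega(0)$ has law $\mu$;
\item[(b)] $\occ\pi$ has a density with respect to $\mu$ of $L^2(\mu)$ norm at most $3$;
\item[(c)] the symmetric Markov matrix $Q_{ij}=N\pi(\omega(0)\in A_i,\ \omega(1)\in A_j)$ satisfies $(Q^m)_{ij}\ge1/(2N)$ for all $i,j$ and all $m\ge C\log^3N$.
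\end{enumerate}
\end{lemma}

The proof, in Appendix \ref{app:route}, combines the interpolation of Dacorogna and Moser \cite{dm} with the random projection idea of the cut-matching game of Khandekar, Rao and Vazirani \cite{krv}. The two lemmas lead to our upper bound.

\begin{theorem}[Generation under a Poincar\'e Inequality]\label{thm:upper}
If a probability measure $\mu$ on $\R^d$ satisfies (P) with $K=1$, then for all $L\ge2$,
\[
e_L(\mu)\le C\,\frac{(d\log L)^7}{L^2}.
\]
\end{theorem}

Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper}.

\subsection{Loops as an obstruction}

Let $P$ be the projection onto the first two coordinates. If $G\subset\R^d$ is a finite graph with straight edges and $z\in H_1(G;\F)$, the \emph{area} of $z$ is the Lebesgue measure of the set of points of $\R^2\setminus P(G)$ around which $P(z)$ has odd winding number.

\begin{definition}[Scaffold]
Let $d\in\{2,3\}$, $0<s\le1$ and $a\ge s^2$. An \emph{$(s,a)$-scaffold} is a finite graph $G\subset\R^d$ with straight edges and degrees at most four, such that
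\begin{enumerate}
\item[(i)] edges have length in $[s,2]$, disjoint edges are at distance at least $s$, and edges that meet do so at a common vertex, at an angle of at least $\pi/2$;
\item[(ii)] every nonzero class in $H_1(G;\F)$ has area at least $a$.
\end{enumerate}
\end{definition}

For example, the grid of mesh $1/n$ in the unit square is a $(1/n,1/n^2)$-scaffold.

\begin{theorem}[Concentration or Leakage]\label{thm:loops}
There is an absolute constant $c_0>0$ such that, for every $(s,a)$-scaffold $G$, every $L\ge1$ and every $\nu\in\cG_L$, at least one of the following holds:
\begin{enumerate}
\item[(a)] some closed ball of radius $2s/5$ has $\nu$-mass at least $c_0s/L$;
\item[(b)] $\nu(\R^d\setminus G)\ge c_0\min\{s/L,\ a/L^2\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:loops}. If (b) fails, the generator sends the boundary of a random latent triangle to a loop that lifts to every double cover of $G$. A form of Gromov's filling argument \cite{gromov} then forces a fixed fraction of all latent paths through a single place.

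To apply the theorem we need a well connected graph in which every cycle has large area. We take an expander and route its edges so that the winding numbers of its cycles form an error-correcting code. The code is of repeat--accumulate type; compare \cite{bms}.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $L\ge2$. In each case below there is a measure $\mu$ on $\R^d$ with a smooth positive density that satisfies the stated condition with $K=1$, and has the stated error.
\begin{enumerate}
\item[(a)] For $d\ge3$: (Iso), and $e_L(\mu)\ge c/(L^2\log^3L)$.
\item[(b)] For $d=2$: (Iso), and $e_L(\mu)\ge c/(L^4\log^2L)$.
\item[(c)] For $d\ge1$: (LS), and $e_L(\mu)\ge c/(L^2\log L)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (c) is an elementary use of the isoperimetric method of \cite{salmona}. That method gives nothing in parts (a) and (b), where the targets satisfy (Iso). Theorems \ref{thm:upper} and \ref{thm:lower} give the following at once.

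\begin{corollary}[The Optimal Exponent]\label{cor:rate}
Fix $d\ge3$ and any one of (P), (LS), (Iso) with $K=1$. The supremum of $e_L(\mu)$ over smooth positive densities on $\R^d$ satisfying that condition is $L^{-2}$, up to powers of $\log L$. For (P) and (LS) this holds for all $d\ge1$.
\end{corollary}

\section{Applications and Implications}

\subsection{Exact Generation}

On the line, (Iso) applied to half-lines shows that the monotone map from $\gamma_1$ to $\mu$ is $K$-Lipschitz. So (Iso) characterizes Lipschitz images of Gaussians when $d=1$. This fails in the plane, for a single target and every $L$.

Start with the unit square and put $b_j=(2j+1)^2$. At step $j\ge1$, divide every remaining square into a $b_j\times b_j$ array of squares and delete the open central one. The limit set $S$ is a Sierpi\'nski carpet of positive area, of the kind studied by Mackay, Tyson and Wildrick \cite{mtw}.

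\begin{corollary}[Isoperimetry without a Generator]\label{cor:carpet}
The uniform distribution $\mu$ on $S$ satisfies (Iso) with a finite constant, but $e_L(\mu)>0$ for every $L$.
\end{corollary}

The proof is in Appendix \ref{app:carpet}.

\subsection{Precision on Connected Supports}

Samples that fall outside the data are usually attributed to disconnected supports \cite{tanielian,issenhuth}. Theorem \ref{thm:loops} gives a second cause. On a connected support with many loops, a stable generator either overproduces a small region or puts mass off the support. The statement refers only to the support, so it is independent of the training loss.

\subsection{Stochastic Samplers}

A sampler that injects Gaussian noise at each of finitely many steps is a generator whose latent variable is the list of all its standardized noise vectors. Our lower bounds hold in every latent dimension, and so for any number of steps. For example, reaching total variation error $\epsilon$ on all targets in $\R^3$ that satisfy (Iso) requires a Lipschitz constant, with respect to the noise, of order $\epsilon^{-1/2}$ up to logarithms. By Theorem \ref{thm:upper}, the same order suffices under (P).

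\section{Conclusion}

Ruling out bottlenecks improves the error of $L$-Lipschitz generators from $L^{-1}$ to $L^{-2}$, up to logarithms, and from dimension three on loops prevent any further gain. Some questions remain. Under (Iso) in the plane we only locate the exponent between $2$ and $4$. We have not optimized the powers of $d$ and $\log L$. Finally, the upper bound is an existence result that uses a large latent space, and we give no bound on the size of the network.

\appendix

\section{Definition of Terms}\label{app:terms}

Norms of vectors are Euclidean. Paths are defined on $[0,1]$ and carry the uniform metric. The occupation measure is defined by $\int f\,d\occ\pi=\int\!\int_0^1f(\omega(t))\,dt\,d\pi(\omega)$. We put $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and we write $\mu^\sigma$ for the convolution of $\mu$ with $N(0,\sigma^2\mathrm{Id})$.

The closed $r$-neighborhood of $A$ is $A^r$, and $\mu^+(A)=\liminf_{r\downarrow0}(\mu(A^r)-\mu(A))/r$. If $\Phi$ is the standard normal distribution function, then $I=\Phi'\circ\Phi^{-1}$. We have $I(t)=I(1-t)$, and $I(t)$ is comparable to $t\sqrt{\log(1/t)}$ on $(0,1/2]$. The entropy of $h\ge0$ is $\Ent_\mu h=\int h\log(h/\!\int h\,d\mu)\,d\mu$.

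We use the following standard facts; see \cite{bgl}. An $L$-Lipschitz image of $\gamma_k$ satisfies (Iso) and (P) with $K=L$. Under (P), Lipschitz functions have exponential tails about their mean. If $\mu$ satisfies (P) or (LS) with constant $K$, then $\mu^\sigma$ does so with constant $\sqrt{K^2+\sigma^2}$. The \emph{$L^1$ Poincar\'e inequality} with constant $K$ reads $\int|f-\int f\,d\mu|\,d\mu\le K\int|\nabla f|\,d\mu$. It holds for $\gamma_k$ with an absolute constant, and it implies $\mu^+(A)\ge\min\{\mu(A),1-\mu(A)\}/K$.

Kirszbraun's theorem says that an $L$-Lipschitz map from a subset of $\R^k$ to $\R^d$ has an $L$-Lipschitz extension to $\R^k$.

The \emph{superposition principle} \cite[Theorem 8.2.1]{ags} is the following. Let $(\mu_t)_{t\in[0,1]}$ be a weakly continuous family of probability measures on $\R^d$ solving $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$, with $\int_0^1\!\int|v_t|^2d\mu_t\,dt<\infty$. Then there is a random absolutely continuous path $\omega$ such that $\omega(t)$ has law $\mu_t$ for all $t$, and $\omega'(t)=v_t(\omega(t))$ for almost all $t$.

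\section{Proofs}

\subsection{Helper Lemma}

Part (a) below is a version of Nazarov's perimeter estimate \cite{nazarov}. The map in part (b) is known as sparsemax \cite{sparsemax}.

\begin{lemma}[Gaussian Maxima]\label{lem:max}
Let $Z\sim\gamma_M$ with $M\ge2$.
\begin{enumerate}
\item[(a)] For every probability vector $q$ with positive entries there is $b\in\R^M$ such that the index $J$ of the largest coordinate of $Z+b$ has law $q$. For every $b$, the gap between the two largest coordinates of $Z+b$ is at most $r$ with probability at most $Cr\sqrt{\log M}$.
\item[(b)] Let $M\ge3$ and $0<h\le1$. Let $Y(Z)$ be the nearest point to $Z/h$ in the probability simplex. There is $\theta\le Ch\sqrt{\log M}$ such that the law of $Y(Z)$ is within $Ch^2\log M$, in total variation, of the following law: a uniform vertex with probability $1-\theta$, and a uniform point of a uniform edge with probability $\theta$.
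\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $b\mapsto\E\max_i(Z_i+b_i)-q\cdot b$ is differentiable, is unchanged by adding a constant to all $b_i$, and is at least $\max_ib_i-q\cdot b$. It therefore has a minimum. There its gradient vanishes, which says that $J$ has law $q$.

The event that $J=i$ with gap greater than $r$ is the event that $i$ is still the strict maximizer after $r$ is subtracted from $Z_i$. Shifting the Gaussian density and summing over $i$ gives
\[
H(r):=\Prob(\mathrm{gap}>r)=\E e^{-rZ_J-r^2/2}\ge1-r\,\E\max_iZ_i-r^2/2.
\]
This proves the bound for $r\le1$, and it is trivial for $r>1$.

(b) Take $b=0$ and $\theta=1-H(h)$. We have $Y_i=(Z_i/h-\lambda)_+$ for some $\lambda\ge Z_J/h-1$, so $Y_i=0$ whenever $Z_i\le Z_J-h$.

Given that the third largest coordinate equals $y$, the two larger ones are, up to order, independent normals conditioned to exceed $y$. The normal hazard rate at $x$ is at most $|x|+1$, so each of them is below $y+h$ with probability at most $h(|y|+2)$. Hence the top three coordinates lie within $h$ of each other with probability at most $Ch^2\log M$. Outside this event, $Y$ is a vertex if the gap is at least $h$. Otherwise its two nonzero coordinates are $\frac12\pm\mathrm{gap}/(2h)$.

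The indices of the top two coordinates are uniform and independent of the ordered values. For $0\le r\le1$ we have $e^{-rZ_J}\le1+e^{-Z_1}$, so Cauchy--Schwarz gives
\[
|H''(r)|\le\E\big[((Z_J+r)^2+1)(1+e^{-Z_1})\big]\le C\log M.
\]
Thus the density $-H'$ of the gap differs from $\theta/h$ by at most $Ch\log M$ on $[0,h]$. Integrating over $[0,h]$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:limits}}\label{app:limits}

\begin{proof}
(a) Pass to a subsequence and choose $\nu_n\in\cG_L$ with $\TV(\nu_n,\mu_n)$ tending to the lower limit, which we may assume is less than one. For large $n$, some fixed ball has $\nu_n$-mass bounded away from zero. If $X,X'$ are independent with a common law in $\cG_L$, then $\E|X-X'|^2\le2dL^2$, by (P) and Fatou's lemma. These two facts make $(\nu_n)$ tight. Its limit points belong to $\cG_L$, and $\TV$ is jointly lower semicontinuous under weak convergence.

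(b) Choose $\nu\in\cG_L$ with $\TV(\nu,\mu)<\epsilon$, and $L$-Lipschitz maps $g_n$ whose output laws tend to $\nu$. Mollify $g_n$, interpolate it linearly on a fine regular triangulation of a large cube, and precompose with coordinatewise clipping to that cube. This gives $(3L/2)$-Lipschitz piecewise linear maps $\tilde g_n$, with finitely many pieces, whose laws $\nu_n$ still tend to $\nu$. Such maps are ReLU networks \cite{arora}.

Since $\mu$ has a density, $\TV(\mu^\sigma,\mu)\to0$ as $\sigma\to0$. Fix $\sigma\le L/2$ with $\TV(\nu^\sigma,\mu)<\epsilon$. By Scheff\'e's lemma, $\nu_n^\sigma\to\nu^\sigma$ in total variation. Take $g(z,z')=\tilde g_n(z)+\sigma z'$ with $n$ large.
\end{proof}

\subsection{Proof of Lemma \ref{lem:coding}}\label{app:coding}

\begin{proof}
Successive common refinements of the given partitions form a tree with root $X$. A cell of level $j-1$ has diameter at most $\Delta2^{1-j}$ and at most $\exp(A2^j)$ children. Discard the null cells, stop at a level where the diameters are at most $\tau$, and pick a point in each final cell.

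Let $W$ consist of one independent Gaussian block for each level. Starting at the root, use block $j$ and Lemma \ref{lem:max}(a) to select a child of the current cell with its conditional $\pi$-probability. Let $B(W)$ be the chosen point of the final cell. This gives the required coupling.

Let $\Omega$ be the event that, at each level $j$ with more than one child to choose from, the gap exceeds $r_j=\Delta2^{1-j}/L$. Then
\[
\gamma_k(\Omega^c)\le C\sum_jr_j\sqrt{A2^j}\le C\Delta\sqrt A/L.
\]
Suppose that $W,W'\in\Omega$ first make different choices at level $j$. The difference of two of their coordinates then changes by more than $2r_j$, so $|W-W'|\ge r_j$. Their images lie in one cell of level $j-1$, and so are at distance at most $Lr_j$.

For a ball, the hypothesis is the usual volume bound on nets. For paths, put $r=\Delta2^{-j}$. Sample the path at time steps $2^{-j-2}$ and round the samples to a maximal $(r/8)$-separated subset of $\R^d$. Consecutive rounded values are within $3r/8$ of each other, which leaves at most $7^d$ choices per step. Paths with the same rounded values are within $r$ of each other.
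\end{proof}

\subsection{Proof of Lemma \ref{lem:system}}\label{app:system}

\begin{proof}
Take $Y$ and $\theta$ from Lemma \ref{lem:max}(b) with $h=T/L$. The map $Y$ is $(L/T)$-Lipschitz. Fix $\tau>0$ and apply Lemma \ref{lem:coding} to each $\beta_i$ and each $\Gamma_{ij}$. This gives maps $B_i,B_{ij}$ and sets $\Omega_i,\Omega_{ij}$, which we regard as defined on one Gaussian vector $W$ independent of $Z$. They satisfy
\[
\Prob(W\notin\Omega_i)\le C\sqrt d/L^2,\qquad \Prob(W\notin\Omega_{ij})\le CT\sqrt d/L.
\]
Let $\mathbf e_i$ be the vertices of the simplex. For $y$ in its one-skeleton define
\[
\Psi(\mathbf e_i,W)=B_i(W),\qquad \Psi((1-t)\mathbf e_i+t\mathbf e_j,W)=B_{ij}(W)(t)\quad(i<j,\ 0<t<1).
\]
Call $(y,W)$ \emph{good} if $W\in\Omega_i$ in the first case, and if $W\in\Omega_{ij}$ and $1/L\le t\le1-1/L$ in the second. We claim that for two good pairs,
\begin{equation}\label{eq:lip}
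|\Psi(y,W)-\Psi(y',W')|\le6T|y-y'|+L|W-W'|.
\end{equation}
This is immediate if $y,y'$ are the same vertex or lie on the same open edge.

Otherwise, compare $\Psi$ with $\Psi_0(y)=\sum_iy_ix_i$. At a vertex $|\Psi-\Psi_0|\le1/L$, and on an edge $|\Psi-\Psi_0|\le2T\min\{t,1-t\}$. If $y$ is on the open edge $ij$, then $y'_i=0$ or $y'_j=0$, so $|y-y'|\ge\min\{t,1-t\}\ge1/L$. Distinct vertices are at distance $\sqrt2$. So in all cases $|\Psi-\Psi_0|\le2T|y-y'|$ at both pairs. Also $|x_i-x_j|\le T$ for all $i,j$, and $y-y'$ has at most four nonzero coordinates, with sum zero. Hence $|\Psi_0(y)-\Psi_0(y')|\le2T|y-y'|$, and \eqref{eq:lip} follows.

By \eqref{eq:lip}, the map $(Z,W)\mapsto\Psi(Y(Z),W)$ is $7L$-Lipschitz on the set where $(Y(Z),W)$ is good. Let $g$ be a Kirszbraun extension of it.

Let $Y^*$ have the comparison law of Lemma \ref{lem:max}(b), optimally coupled with $Y(Z)$ and independent of $W$. Let $\mu'_\tau$ be the law of $\Psi(Y^*,W)$. We have $g(Z,W)=\Psi(Y^*,W)$ unless $Y(Z)\ne Y^*$ or $(Y^*,W)$ is not good. Therefore
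\[
e_{7L}(\mu'_\tau)\le Ch^2\log M+\frac{C\sqrt d}{L^2}+\theta\Big(\frac2L+\frac{CT\sqrt d}{L}\Big)\le\frac{CT^2(d+\log M)}{L^2}.
\]
As $\tau\to0$, the measure $\mu'_\tau$ tends weakly to $\mu'$. Apply Lemma \ref{lem:limits}(a).
\end{proof}

\subsection{Proof of Lemma \ref{lem:route}}\label{app:route}

\begin{proof}
Let $\mathcal K$ be the set of reversal-invariant measures $\rho$ on $5$-Lipschitz paths such that the image of $\rho$ under $\omega\mapsto\omega(0)$ is at most $\mu$, and $\occ\rho$ has a density of $L^2(\mu)$ norm at most $4$. This set is convex. We identify a function $u$ on $\{1,\dots,N\}$, scalar or vector valued, with the function equal to $u_i$ on $A_i$. Put
\[
\mathcal E_\rho(u)=\int|u(\omega(1))-u(\omega(0))|^2\,d\rho.
\]
We find a suitable $\rho$ first for one scalar function, then for one vector function, and then for all functions at once.

\medskip\noindent(1) \emph{For each scalar $u$ there is $\rho\in\mathcal K$ with $\mathcal E_\rho(u)\ge c\Var_\mu u/\log N$.}

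We may assume that $u$ is nonconstant, has median zero, and satisfies $\int u_+^2\,d\mu\ge\frac12\Var_\mu u$. Choose $\lambda>0$ maximizing $\lambda^2\mu(u\ge\lambda)$, and put $p=\mu(u\ge\lambda)\le1/2$. The $k$th largest value of $u_+^2$ is at most $Np\lambda^2/k$. Summing over $k$, and using maximality once more, we get
\[
p\lambda^2\ge c\Var_\mu u/\log N,\qquad \mu(u\ge\lambda/2)\le4p.
\]

Let $\phi=1_{\{u\ge\lambda\}}-p$. By (P), $|\int f\phi\,d\mu|\le\sqrt{2p}\,\|\nabla f\|_{L^2(\mu)}$ for $f\in C_c^\infty$. By the Riesz representation theorem there is a vector field $w$ with $\int|w|^2d\mu\le2p$ and $\int f\phi\,d\mu=\int\nabla f\cdot w\,d\mu$ for all such $f$. The probability measures $\mu_t=(1+t\phi)\mu$ lie between $\mu/2$ and $2\mu$. They solve the continuity equation with $v_t=w/(1+t\phi)$. The superposition principle gives a random path with $\omega(t)\sim\mu_t$ and $\E\int_0^1|\omega'|^2\,dt\le4p$.

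Put $\tilde u=\min\{1,(2u/\lambda-1)_+\}$ and $D=\tilde u(\omega(1))-\tilde u(\omega(0))$. Then $|D|\le1$,
\[
\E D=\int\tilde u\phi\,d\mu=p\Big(1-\int\tilde u\,d\mu\Big)\ge p/2,\qquad \Prob(D\ne0)\le12p.
\]
The event $F=\{\int_0^1|\omega'|^2\,dt\le16\}$ fails with probability at most $p/4$. Thus $\E[|D|1_F]\ge p/4$, and Cauchy--Schwarz gives $\E[D^21_F]\ge p/192$. Note that $|u(\omega(1))-u(\omega(0))|\ge\lambda|D|/2$.

On $F$, reparametrize $\omega$ so that the new time is proportional to $\int_0^t(1+|\omega'|)$. The total of this integral is in $[1,5]$, so the new path is $5$-Lipschitz. Let $\rho'$ be its law restricted to $F$. For $f\ge0$,
\[
\int f\,d\occ\rho'\le\E\Big[1_F\int_0^1f(\omega)(1+|\omega'|)\,dt\Big]\le5\sqrt2\,\|f\|_{L^2(\mu)}.
\]
Let $\rho$ be one quarter of the sum of $\rho'$ and its time reversal. Then $\rho\in\mathcal K$ and $\mathcal E_\rho(u)\ge cp\lambda^2$.

\medskip\noindent(2) \emph{For each $\R^N$-valued $v$ with mean zero and $\int|v|^2d\mu=1$ there is $\rho\in\mathcal K$ with $\mathcal E_\rho(v)\ge c/\log^2N$.}

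Let $u=\xi\cdot v$ with $\xi\sim\gamma_N$. Then $\Var_\mu u$ has mean one and second moment at most three. By the Paley--Zygmund inequality it is at least $1/2$ with probability at least $1/12$. By a union bound, with probability at least $23/24$ we have $|u_i-u_j|^2\le C\log N\,|v_i-v_j|^2$ for all $i,j$. Fix $\xi$ with both properties and apply (1).

\medskip\noindent(3) The quantity $\mathcal E_\rho(v)$ is bilinear in the matrix $(\rho(\omega(0)\in A_i,\omega(1)\in A_j))_{ij}$ and the Gram matrix of $v$. The former ranges over a convex set, and the latter over a compact convex set. By the minimax theorem, a single $\rho\in\mathcal K$ satisfies $\mathcal E_\rho(u)\ge c\Var_\mu u/\log^2N$ for all $u$.

Obtain $\pi$ from $\rho/2$ by adding constant paths until $\omega(0)$ has law $\mu$. Then (a) holds, and (b) holds with the bound $2+1$. The matrix $Q$ has diagonal entries at least $1/2$, so it is positive semidefinite. Its Dirichlet form is $\mathcal E_\rho/4$, so its spectral gap is at least $c/\log^2N$. Hence $|(Q^m)_{ij}-1/N|\le\exp(-cm/\log^2N)$, which gives (c).
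\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
It suffices to prove the bound for $e_{7L}(\mu)$. We may assume $L\ge C_1(d\log L)^{7/2}$ for a large absolute constant $C_1$, since otherwise the bound is trivial. In particular $L\ge d$. By Lemma \ref{lem:limits}(a), we may replace $\mu$ by $\mu^\sigma$ with $\sigma\le1$. So assume that $\mu$ has no atoms and satisfies (P) with $K=\sqrt2$.

\medskip\noindent(1) \emph{A partition.} By the exponential tail bound, some cube of side $C\log L$ has mass at least $1-L^{-2}$. Divide it into $N_0\le L^{Cd}$ cubes of diameter at most $1/L$. Choose an integer $N\ge L^2N_0$ with $\log N$ comparable to $d\log L$.

From each small cube, cut as many sets of mass $1/N$ as possible, and call these sets \emph{regular}. Divide the rest of $\R^d$ arbitrarily into sets of mass $1/N$. This gives a partition $A_1,\dots,A_N$ in which the irregular sets have total mass at most $2L^{-2}$. Choose $x_i\in A_i$ if $A_i$ is regular, and let $x_i$ be the center of the large cube otherwise.

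Take $\pi$ from Lemma \ref{lem:route}, and put $m=\lceil C\log^3N\rceil$, $T=10m$ and $M=N^2$. Here $C$ is large enough that Lemma \ref{lem:route}(c) applies and all $|x_i-x_j|\le T$. Let $\theta$ be the number from Lemma \ref{lem:system}. If $C_1$ is large, then $T\le L$ and $\theta\le1/2$.

\medskip\noindent(2) \emph{Routes.} Draw $\omega^1$ from $\pi$. Given $\omega^r$, draw $\omega^{r+1}$ from $\pi$ conditioned to start in the set $A_i$ in which $\omega^r$ ends. Let $\Pi$ be the law of $(\omega^1,\dots,\omega^m)$. Each $\omega^r$ has law $\pi$, and $\Pi$ is invariant under reversal of the whole sequence. Let $\Pi_{ij}$ be $\Pi$ conditioned on $\omega^1(0)\in A_i$ and $\omega^m(1)\in A_j$. This event has probability at least $1/(2N^2)$.

We turn a sequence drawn from $\Pi_{ij}$ into a path from $x_i$ to $x_j$. If all its endpoints lie in regular sets, join $x_i,\omega^1,\dots,\omega^m,x_j$ by $m+1$ segments, each of length at most $1/L$. Spend time $(1-1/L)/m$ on each $\omega^r$ and time $1/(L(m+1))$ on each segment. If some endpoint lies in an irregular set, use the straight path from $x_i$ to $x_j$. In both cases the path is $T$-Lipschitz. Call its law $\Gamma_{ij}$, and note that $\occ\Gamma_{ij}=\occ\Gamma_{ji}$.

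Let $\mathcal P$ be the set of probability vectors $p$ with all $p_i\le2/N$. For $p\in\mathcal P$ we have $\sum_{ij}p_ip_j\Pi_{ij}\le8\Pi$. Under this mixture, the law of $\omega^r(t)$ with uniform $r$ and $t$ is therefore of the form $f_p\mu$, and
\begin{equation}\label{eq:deposit}
\|f_p\|_{L^2(\mu)}\le24,\qquad
\TV\Big(\sum_{ij}p_ip_j\occ\Gamma_{ij},\,f_p\mu\Big)\le\frac1L+\frac{16(m+1)}{L^2}\le\frac CL.
\end{equation}

\medskip\noindent(3) \emph{Balancing the mass.} The routes deposit approximately $\theta f_p\mu$, and the rest of $\mu$ must come from the vertices. Put $\eta_p=(1-\theta f_p)_+\mu$. Its total mass is $1-\theta+\xi_p$, where
\[
\xi_p=\int(\theta f_p-1)_+\,d\mu\le\frac{\theta^2}4\int f_p^2\,d\mu\le144\,\theta^2.
\]
The map $p\mapsto(\eta_p(A_i)/\eta_p(\R^d))_i$ is continuous, and it sends $\mathcal P$ to itself because $\theta\le1/2$. By Brouwer's theorem it has a fixed point $p$. Since $\eta_p+\theta f_p\mu=\mu+(\theta f_p-1)_+\mu$, we have
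\begin{equation}\label{eq:balance}
\TV\Big((1-\theta)\frac{\eta_p}{\eta_p(\R^d)}+\theta f_p\mu,\ \mu\Big)\le\xi_p.
\end{equation}
Let $\beta_i$ be $\eta_p$ conditioned on $A_i$ if $A_i$ is regular and $p_i>0$, and the point mass at $x_i$ otherwise. By the fixed point property, $\sum_ip_i\beta_i$ is within $4L^{-2}$ of $\eta_p/\eta_p(\R^d)$ in total variation.

\medskip\noindent(4) \emph{Assembly.} Assign labels in $\{1,\dots,N\}$ to $M$ vertices, using label $i$ either $\lfloor Mp_i\rfloor$ or $\lceil Mp_i\rceil$ times. The label of a uniform vertex has law within $C/N$ of $p$. The labels of a uniform ordered pair of distinct vertices have law within $C/N$ of $p\otimes p$. Apply Lemma \ref{lem:system}, giving each vertex and each pair the data $x_i,\beta_i,\Gamma_{ij}$ of its labels. By \eqref{eq:deposit} and \eqref{eq:balance}, the resulting measure satisfies
\[
\TV(\mu',\mu)\le C\big(N^{-1}+L^{-2}+\theta/L+\theta^2\big).
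\]
Since $d\le C\log N$, we conclude that
\[
e_{7L}(\mu)\le e_{7L}(\mu')+\TV(\mu',\mu)\le\frac{CT^2\log N}{L^2}\le\frac{C(d\log L)^7}{L^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:loops}}\label{app:loops}

\begin{proof}
Suppose that (a) and (b) both fail. We derive a contradiction when $c_0$ is small.

\medskip\noindent(1) \emph{A retraction.} Let $x$ have distance $t\le s/20$ from $G$. Take a nearest point of $G$, at position $u$ along an edge of length $l$. Let $R(x)$ be the point of that edge at position $l(u-2t)/(l-4t)$, clipped to $[0,l]$.

If $x$ has nearest points on two edges, these points are within $2t<s$ of each other, so the edges share a vertex. By the angle condition both points are within $2t$ of that vertex, and both choices give that vertex as $R(x)$. Thus $R$ is well defined and continuous, and $|R(x)-x|\le3\dist(x,G)$.

\medskip\noindent(2) \emph{Passing to a generator.} Fix $0<\tau\le s/40$ so small that $P(G^{8\tau})$ has area at most $a/4$, and put $O=\R^d\setminus G^\tau$. On each edge choose an $(s/4)$-net with at most $C/s$ points that contains the midpoint. Let $\mathcal B$ be the finite family of closed balls of radius $2s/5$ around all these points. The portmanteau theorem gives an $L$-Lipschitz $g\colon\R^k\to\R^d$ whose law $\nu'=g_\#\gamma_k$ satisfies
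\begin{equation}\label{eq:small}
\nu'(O)<c_0\min\{s/L,a/L^2\},\qquad \nu'(B)<c_0s/L\quad\text{for all }B\in\mathcal B.
\end{equation}

\medskip\noindent(3) \emph{Random triangles.} We use the Gaussian rotation of Maurey and Pisier \cite{pisier}. Let $Z_0,Z_1,Z_2$ be independent with law $\gamma_k$. For $y$ in the standard triangle put
\[
Z(y)=|y|^{-1}\sum_iy_iZ_i,\qquad \Sigma(y)=g(Z(y)).
\]
For fixed $y$, the vector $Z(y)$ has law $\gamma_k$. Its partial derivatives in $y$ are centered Gaussian vectors, jointly independent of $Z(y)$, with covariance at most $C\,\mathrm{Id}$. By Rademacher's and Fubini's theorems, the chain rule applies almost everywhere on the triangle and on its sides, almost surely. Given $Z(y)$, each partial derivative of $\Sigma$ has second moment at most $CL^2$, because $d\le3$. Integrating, and using the area formula, we get for every Borel set $A$
\begin{equation}\label{eq:rice}
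\E\big[\text{length traveled in $A$ by a side of }\Sigma\big]\le CL\nu'(A),\qquad
\E\big[\text{area of }P(A\cap\operatorname{im}\Sigma)\big]\le CL^2\nu'(A).
\end{equation}
Let $F$ be the event that the three corners of $\Sigma$ lie in $G^\tau$, that the loop $\partial\Sigma$ travels a length at most $s/40$ in $O$, and that $P(O\cap\operatorname{im}\Sigma)$ has area at most $a/4$. By \eqref{eq:small}, \eqref{eq:rice} and Markov's inequality, $\Prob(F^c)\le Cc_0$.

\medskip\noindent(4) \emph{On $F$, the loop $R\circ\partial\Sigma$ is zero in $H_1(G;\F)$.} On $F$ the loop $\partial\Sigma$ stays within $s/20$ of $G$, so $R\circ\partial\Sigma$ is defined. Consider the straight-line homotopy between the two loops.

A point within $2\tau$ of $G$ stays in $G^{8\tau}$ during the homotopy. Any other point of the loop belongs to an excursion into $O$ of some length $\lambda\ge\tau$. This excursion lies within $2\lambda$ of $G$, so its homotopy stays in a ball of radius $7\lambda$. The lengths $\lambda$ sum to at most $s/40$. The projections of these balls therefore have total area at most $49\pi s^2/1600\le a/4$.

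Take a point of the plane outside these projections, outside $P(G^{8\tau})$ and outside $P(O\cap\operatorname{im}\Sigma)$. It is missed by both the projected homotopy and the projected triangle, so $P\circ R\circ\partial\Sigma$ has winding number zero around it. Hence the class of $R\circ\partial\Sigma$ has area at most $3a/4$. By (ii) it is zero.

\medskip\noindent(5) \emph{Chains.} When $g(z)\in G^{s/20}$, let $v(z)$ be the nearer endpoint of the edge containing $R(g(z))$, with ties broken in a fixed way. If the side of $\Sigma$ from $g(Z_i)$ to $g(Z_j)$ stays in $G^{s/20}$, apply $R$ to it and extend it along edges to $v(Z_i)$ and $v(Z_j)$. Let $c(Z_i,Z_j)$ be the class of this path in $H_1(G,V;\F)=\F^{E}$, where $V$ and $E$ are the vertex and edge sets. Then
\[
\partial c(Z_i,Z_j)=v(Z_i)+v(Z_j).
\]
If the side leaves $G^{s/20}$, put $c(Z_i,Z_j)=0$. By (4),
\begin{equation}\label{eq:cocycle}
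c(Z_1,Z_2)=c(Z_0,Z_1)+c(Z_0,Z_2)\qquad\text{on }F.
\end{equation}

If an edge $e$ has coefficient one in $c(Z_1,Z_2)$, the retracted side passes through the midpoint of $e$. The side itself then comes within $s/5$ of that midpoint. So it either starts in the ball $B\in\mathcal B$ centered there, or travels a length at least $s/5$ in $B$. By \eqref{eq:small} and \eqref{eq:rice}, this has probability at most $Cc_0$.

Similarly, if $v(Z_1)$ is a given vertex, then $g(Z_1)$ lies in one of at most $C/s$ given balls of $\mathcal B$. As $L\ge1$, this also has probability at most $Cc_0$. We have shown that, with $\kappa=Cc_0$,
\begin{equation}\label{eq:kappa}
\Prob(F^c)\le\kappa,\qquad \Prob(c(Z_1,Z_2)_e=1)\le\kappa\quad(e\in E),\qquad \Prob(v(Z_1)=x)\le\kappa\quad(x\in V).
\end{equation}

\medskip\noindent(6) \emph{A majority vote.} Fix $z_0$ with $\Prob(F^c\mid Z_0=z_0)\le\kappa$, and write $\alpha(z)=c(z_0,z)$. By \eqref{eq:cocycle} and \eqref{eq:kappa}, the independent and identically distributed bits $\alpha(Z_1)_e$ and $\alpha(Z_2)_e$ differ with probability at most $2\kappa$. So there is a fixed chain $\bar\alpha$ with $\Prob(\alpha(Z_1)_e\ne\bar\alpha_e)\le2\kappa$ for every $e$.

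A boundary contains an even number of vertices. Hence $\partial\bar\alpha+v(z_0)$ contains some vertex $x$. With probability at least $1-9\kappa$, we have $\partial\alpha(Z_1)+v(z_0)=v(Z_1)$, and $\alpha(Z_1)$ agrees with $\bar\alpha$ on the at most four edges at $x$. Comparing coefficients at $x$ then gives $v(Z_1)=x$. By \eqref{eq:kappa}, $1-9\kappa\le\kappa$, which is false when $c_0$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We begin with a lemma that converts scaffolds into smooth targets.

\begin{lemma}[Smoothed Scaffolds]\label{lem:smooth}
Let $G\subset\R^{d_0}$ be an $(s,a)$-scaffold of total length $\ell$. Suppose that its normalized length measure $\mu_G$ satisfies the $L^1$ Poincar\'e inequality with constant $K\ge1$. Put $K_*=CK\sqrt{\log(2\ell/s)}$. If $L\ge1$ and $K_*L\le c\ell$, then for each $d\ge d_0$ there is a smooth positive density $\mu$ on $\R^d$ satisfying (Iso) with constant one, such that
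\[
e_L(\mu)\ge c\min\Big\{\frac{s}{K_*L},\ \frac a{(K_*L)^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $L'=K_*L$. The edges meeting a ball of radius $2s/5$ are pairwise adjacent, so there are at most seven of them. The ball therefore has $\mu_G$-mass at most $7s/\ell\le c_0s/(2L')$. Either alternative of Theorem \ref{thm:loops} now gives
\[
e_{L'}(\mu_G)\ge\frac{c_0}2\min\{s/L',\ a/L'^2\}.
\]
This remains true when $\mu_G$ is viewed in $\R^d$, since generators can be projected to $\R^{d_0}$. By Lemma \ref{lem:limits}(a), half of the bound holds for $\mu_G^\sigma$ when $\sigma\in(0,1]$ is small. It remains to show that $\mu_G^\sigma$ satisfies (Iso) with constant $K_*$, for then we dilate it by $1/K_*$.

Let $A$ be a Borel set, and let $A'$ be whichever of $A$ and $A^c$ has the smaller $\mu_G^\sigma$-mass, $p$. Put $w=s/\ell$.

Applying the $L^1$ Poincar\'e inequality in each of the two summands shows that $\mu_G^\sigma$ satisfies it with constant $K+C\sigma\le CK$. If $p\ge w^2/4$, this gives $(\mu_G^\sigma)^+(A)\ge cp/K\ge I(p)/K_*$.

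Suppose that $0<p<w^2/4$. Write $\mu_G^\sigma=\sum_ew_e\mu_e^\sigma$, where $\mu_e$ is uniform on the edge $e$ and $w_e\ge w$. Each $\mu_e^\sigma$ is a $2$-Lipschitz image of a standard Gaussian, and $p_e=\mu_e^\sigma(A')\le p/w\le\sqrt p/2$. Thus
\[
(\mu_G^\sigma)^+(A)\ge\frac12\sum_ew_eI(p_e)\ge c\sum_ew_ep_e\sqrt{\log(1/p)}\ge cI(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) For every large $n$ there is a $3$-regular bipartite multigraph with $n$ vertices on each side whose edge expansion is bounded below by an absolute constant \cite{mss}. Number the vertices of each side by $1,\dots,n$ and the edges by $1,\dots,M$, where $M=3n$. Put $J=\lceil\log_2(2M)\rceil$ and $X=2J+1$.

Represent the left vertex $i$ by the vertical \emph{post} $\{(0,i/M)\}\times[0,1]$, and the right vertex $j$ by the post $\{(X,j/M)\}\times[0,1]$. Let $U_{e,k}$, for $e\le M$ and $k\le J$, be independent and uniform on $[0,1]$. Represent the edge $e$ from $i$ to $j$ by the \emph{wire}
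\[
\{(x,f_e(x),e/M):0\le x\le X\},
\]
where $f_e$ is affine between consecutive integers, $f_e(0)=i/M$, $f_e(X)=j/M$, and $f_e=U_{e,k}$ on $[2k-1,2k]$. Let $G$ be the union of the posts and wires. Subdivide the wires at integer $x$, and the posts where wires meet them.

The wires lie in horizontal planes at least $1/M$ apart and have slopes at most one. So a wire is at distance at least $1/(\sqrt2M)$ from each post that it does not meet, and all angles are at least $\pi/2$. Condition (i) follows with $s=1/(2M)$.

We next choose the $U_{e,k}$ so that (ii) holds with $a=1/16$. A nonzero cycle modulo two consists of pieces of posts and a nonempty set $\mathcal S$ of whole wires. Each left post meets an even number of these wires, so $r=|\mathcal S|$ is even. For $2k-1<x<2k$, the winding number around $(x,y)$ has the parity of $\#\{e\in\mathcal S:U_{e,k}>y\}$.

The set of $y$ where this number is odd consists of $r/2$ alternate spacings of $r$ independent uniform points. Spacings are exchangeable, so its length has the law of the $(r/2)$th smallest of these points. The length is therefore at most $1/16$ with probability at most $\binom r{r/2}16^{-r/2}\le2^{-r}$. The probability that, for some $\mathcal S$, this happens for all $k\le J$ is at most
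\[
\sum_{r\ge2}M^r2^{-rJ}\le\sum_{r\ge2}2^{-r}<1.
\]
Fix the $U_{e,k}$ outside this event. Then $G$ is a $(1/(2M),1/16)$-scaffold, and its length $\ell$ is comparable to $M\log M$.

For a smooth $f$, let $f_i$ be its value at the bottom of the post of a vertex $i$, and let $\bar f$ be a median of these $2n$ values. Edge expansion, applied to level sets, gives
\[
\sum_i|f_i-\bar f|\le C\sum_{e=ij}|f_i-f_j|\le C\int_G|\nabla f|.
\]
A post together with its three wires has length at most $CJ$. On this set, $|f-f_i|$ is at most the integral of $|\nabla f|$ over the same set. Summing over $i$ gives $\int_G|f-\bar f|\le CJ\int_G|\nabla f|$. Thus the $L^1$ Poincar\'e inequality holds with $K=C\log M$, and $K_*$ is comparable to $\log^{3/2}M$.

Take $n=\lceil CL\log L\rceil$ with $C$ large. Then $K_*L\le c\ell$, and Lemma \ref{lem:smooth} gives $e_L(\mu)\ge c/(L^2\log^3L)$.

\medskip\noindent(b) Let $G$ be the grid of mesh $1/n$ in the unit square, so that $s=1/n$, $a=1/n^2$ and $\ell=2(n+1)$. Join each pair of vertices by a horizontal and then a vertical path, and average. This gives $\sum_x|f(x)-\bar f|\le Cn\int_G|\nabla f|$, where the sum is over vertices and $\bar f$ is the vertex average. Since the edges have length $1/n$, the $L^1$ Poincar\'e inequality holds with $K=C$. Apply Lemma \ref{lem:smooth} with $n=\lceil CL\sqrt{\log L}\rceil$.

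\medskip\noindent(c) For $0<\delta<1/2$, let $\mu_\delta$ have density $\rho(x)=(|x|+\delta)/(1+2\delta)$ on $[-1,1]$. By Cauchy--Schwarz, the oscillation of $f$ on this interval satisfies
\[
(\operatorname{osc}f)^2\le\int_{-1}^1\frac{dx}\rho\int|f'|^2\,d\mu_\delta\le C\log(1/\delta)\int|f'|^2\,d\mu_\delta.
\]
Rothaus' inequality $\Ent f^2\le\Ent(f-\E f)^2+2\Var f$ \cite{bgl} and the bound $\Ent h\le\sup h$ give $\Ent f^2\le3(\operatorname{osc}f)^2$. So for $\sigma\le1$, the measure $\mu_\delta^\sigma$, formed in $\R^d$, satisfies (LS) with $K_*=C\sqrt{\log(1/\delta)}$.

Let $L'\ge1$, and let $\nu\in\cG_{L'}$ be a law on $\R$ with $\TV(\nu,\mu_\delta)\le1/8$. Any $L'$-Lipschitz $g$ whose law is weakly close enough to $\nu$ has $\gamma_k(g<0)\in[1/3,2/3]$. Gaussian isoperimetry gives $\gamma_k(0\le g\le\delta)\ge c_1\delta/L'$ with an absolute $c_1\in(0,1)$. In the limit, $\nu([0,\delta])\ge c_1\delta/L'$, whereas $\mu_\delta([0,\delta])\le2\delta^2$. With $\delta=c_1/(4L')$ we obtain $e_{L'}(\mu_\delta)\ge c/L'^2$.

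Take $L'=CL\sqrt{\log L}$ with $C$ large, so that $K_*L\le L'$. Then embed in $\R^d$, smooth and dilate as in Lemma \ref{lem:smooth}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:carpet}}\label{app:carpet}

\begin{proof}
We have $\sum_j1/b_j<\infty$. Under this condition, \cite{mtw} shows that $S$, with the Euclidean metric and normalized area, is Ahlfors $2$-regular and supports a $1$-Poincar\'e inequality for upper gradients. By \cite[Theorem 5.1]{hk}, such a space satisfies
\[
\Big\|f-\int f\,d\mu\Big\|_{L^{3/2}(\mu)}\le C\int h\,d\mu
\]
for every Lipschitz $f$ with upper gradient $h$. Apply this to $f=(1-\dist(\cdot,A)/r)_+$ and $h=r^{-1}1_{\{0<\dist(\cdot,A)\le r\}}$, and let $r\to0$. We may assume $\mu(\overline A)=\mu(A)$, since otherwise $\mu^+(A)=\infty$. We obtain
\[
\mu^+(A)\ge c\min\{\mu(A),1-\mu(A)\}^{2/3}\ge cI(\mu(A)).
\]

Now suppose that $e_L(\mu)=0$ for some $L\ge1$. Then $\mu\in\cG_L$. Let $n_j=b_1\cdots b_j$, and let $G_j$ be the grid of mesh $1/n_j$ in the unit square. In each cell of this grid, $S$ misses the open concentric square of relative size $1/b_{j+1}$. On a cell with center $x_0$ define
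\[
H_j(x)=x_0+\frac{x-x_0}{\max\{2n_j\|x-x_0\|_\infty,\ 1/b_{j+1}\}},
\]
and extend $H_j$ to $\R^2$ by first projecting onto the unit square. This map is $Cb_{j+1}$-Lipschitz, preserves each cell, and sends $S$ into $G_j$.

Hence $(H_j)_\#\mu$ belongs to $\cG_{CLb_{j+1}}$, is supported on $G_j$, and gives mass at most $C/n_j^2$ to each ball of radius $1/n_j$. Alternative (b) of Theorem \ref{thm:loops} is impossible, and alternative (a) gives $n_j\le CLb_{j+1}$. This is false for large $j$.
\end{proof}

\end{document}
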